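# INTERACTION ORDER AND LEARNABILITY OF MONOTONIC LOW-RANK LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of $M$ Kronecker-Factored Lattices (KFL) stores a function of $D$ features in space linear in $D$. Constraining its terms one at a time guarantees monotonicity, but excludes some monotonic ensembles and comes with no guarantee that training succeeds. We study all bounded monotonic functions that are close to an $M$-term ensemble, allowing arbitrary cancellation among the terms. Under every product distribution, we prove that interactions among more than $k$ features carry variance $O(\sqrt{M/k})$, up to the approximation error. The bound is independent of $D$ and of the lattice size. Hence, for fixed $M$ and accuracy, these functions can be learned from noisy random examples in time polynomial in $D$. Under the uniform distribution, the learned model can also be monotonic by construction and have size linear in $D$. Finally, we construct monotonic functions close to $M$-term ensembles with almost all their variance above order $\exp(c\sqrt{\log M})$. The ensemble size needed for monotonic interactions of order $k$ therefore lies between $\Omega(k)$ and $k^{O(\log k)}$, and no statistical query learner for the class is quasi-polynomial in $D$ and $M$ jointly.

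## 1 INTRODUCTION

Monotonicity is often a requirement on a deployed model, and the model must meet it while remaining cheap to train and store. These goals conflict when there are many features. A monotonic lattice (Gupta et al., 2016) has exponentially many parameters, and learning an arbitrary monotonic function of $D$ bits to constant accuracy takes $2^{\Omega(\sqrt D)}$ examples (Blais et al., 2015). Some further structure is needed.

Canini et al. (2016) use sums of tiny lattices, which limit how many features interact. Morioka, Louidor & Bakst (2021) introduced KFL ensembles, which limit tensor rank instead and let each term involve every feature. They enforce monotonicity term by term and train by projected gradient descent. Termwise constraints do not capture all monotonic tensors; McCormack (2025) studies this for sums of positive terms. Low rank alone does not make learning easy either, since two terms already express parities, which take exponential time in the statistical query model (Blum et al., 1994). This leaves a basic question: *can a function be learned efficiently, with guaranteed monotonicity, if we know only that it is monotonic and close to a small KFL ensemble?*

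The closest positive results assume other kinds of structure. General monotonic Boolean functions concentrate on interactions of order $O(\sqrt D)$ (Bshouty & Tamon, 1996). Bounds independent of $D$ are known for halfspaces (Peres, 2004; Blais et al., 2010) and monotonic decision trees (O'Donnell & Servedio, 2007). Gamarnik & Gaudio (2020) estimate monotonic functions that are assumed to depend on a few nonnegative linear forms. General guarantees for noisy completion from random entries, such as that of Barak & Moitra (2016), use a number of entries exponential in the tensor order $D$. To our knowledge, no bound independent of $D$ was known for monotonic functions of low rank.

This paper answers the question for independent features. Its contributions are: (1) a bound on the interaction order of a monotonic function in terms of its approximate rank alone, (2) an extension to arbitrary monotonic output calibrators, (3) polynomial-time learning under every product distribution for fixed rank and accuracy, (4) under the uniform distribution, a polynomial-time learner whose output is monotonic by construction and has linear size, and (5) a construction showing that the dependence on $M$ cannot be made polylogarithmic.

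## 2 NOTATION AND OVERVIEW OF KFL ENSEMBLES

Let $[D]=\{1,\dots,D\}$ and $\mathcal M=\{0,\dots,V-1\}^D$, with $V\ge2$. A function on $\mathcal M$ is *monotonic* if it is nondecreasing in every feature. Multilinear interpolation preserves monotonicity, so we work on the vertices. A function is *additive* if it is a sum of univariate functions. Define

$$\mathrm{KFL}(M)=\Big\{\sum_{m=1}^M\prod_{d=1}^D w_{m,d}(x_d)\Big\},$$

where the $w_{m,d}$ are arbitrary real functions. These are the tensors of rank at most $M$. Input calibrators can be absorbed into the factors.

Throughout, $\mu$ is a product distribution on $\mathcal M$. Norms, inner products and distances of functions are those of $L^2(\mu)$.

| Symbol | Description |
|---|---|
| $D,\ V,\ M$ | Numbers of features, levels per feature, and terms |
| $f_S$ | Interaction of the features in $S$ |
| $f^{>k}$ | Sum of the interactions of order above $k$ |
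| $N_\delta(f)$ | Noise sensitivity at resampling rate $\delta$ |
| $f^*$ | Regression function to be learned |

Table 1: Main symbols

Every $f$ has an orthogonal decomposition $f=\sum_{S\subseteq[D]}f_S$, where $f_S$ depends only on the features in $S$ and has mean zero in each of them (Hoeffding, 1948). Put $f^{>k}=\sum_{|S|>k}f_S$. Its norm is the distance from $f$ to the space of sums of lattices on at most $k$ features each. That space has dimension at most $(DV)^k$.

If $x'$ is obtained from $x\sim\mu$ by resampling each feature independently with probability $\delta$, then

$$N_\delta(f):=\tfrac12\mathbb E\big(f(x)-f(x')\big)^2=\sum_S\big(1-(1-\delta)^{|S|}\big)\|f_S\|^2.\tag{1}$$

We use Harris's inequality (Harris, 1960): two monotonic functions of independent variables have nonnegative covariance.

The majority of three bits shows what termwise constraints miss. It is monotonic and lies in $\mathrm{KFL}(4)$. A term satisfying the constraints of Morioka et al. (2021, Proposition 2) is a constant plus a nonnegative combination of conjunctions or of disjunctions. If such functions summed to majority, each would be constant along every edge on which majority is constant. No conjunction or disjunction has this property. These functions generate a closed cone, so adding terms does not drive the error to zero either.

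## 3 MONOTONIC LOW-RANK LATTICES

Our main inequality needs low rank only across each division of the features into two groups. Its hypothesis holds whenever $f$ is within $\varepsilon$ of $\mathrm{KFL}(M)$.

**Proposition 1.** *Let $f:\mathcal M\to[0,1]$ be monotonic. Suppose that, for every $A\subseteq[D]$, it is within $\varepsilon$ of a function $\sum_{m=1}^M u_m(x_A)v_m(x_{[D]\setminus A})$. Then for $0<\delta\le\frac12$ and every integer $k\ge1$,*

$$N_\delta(f)\le\varepsilon^2+\tfrac14\sqrt{M\delta},\qquad \|f^{>k}\|^2\le2\varepsilon^2+\tfrac12\sqrt{M/k}.\tag{2}$$

*Proof of Proposition 1.* Fix $A$. For a value $y$ of the features outside $A$, let $f_y=f(\cdot,y)$. Let $T$ be the averaging operator that resamples a random set $R\subseteq A$, containing each feature independently with probability $2\delta$. Define

$$G(y,y')=\langle f_y,(I-T)f_{y'}\rangle=\mathbb E\,\mathrm{Cov}\big(f_y,f_{y'}\mid R,x_{A\setminus R}\big).$$

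Harris's inequality gives $G\ge0$, and $0\le f\le1$ gives $G\le\frac14$. Hence $G^2\le G/4$ pointwise.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the kernel $G$ are the squared singular values of $(I-T)^{1/2}f$, viewed as a matrix across the division and weighted by $\mu$. The operator $(I-T)^{1/2}$ is a contraction acting on one side only. This matrix is therefore within $\varepsilon$ of rank $M$, and the Eckart–Young theorem gives $\sum_{i>M}\lambda_i\le\varepsilon^2$.

For independent $y,y'$ we have $\sum_i\lambda_i^2=\mathbb E\,G(y,y')^2\le\frac14\mathbb E\,G(y,y')$. By Cauchy–Schwarz,

$$\mathbb E\,G(y,y)=\sum_i\lambda_i\le\varepsilon^2+\tfrac12\sqrt{M\,\mathbb E\,G(y,y')}.\tag{3}$$

The two expectations are

$$\mathbb E\,G(y,y)=\sum_S\big(1-(1-2\delta)^{|S\cap A|}\big)\|f_S\|^2,\qquad \mathbb E\,G(y,y')=\sum_{S\subseteq A}\big(1-(1-2\delta)^{|S|}\big)\|f_S\|^2.$$

Now choose $A$ uniformly at random. The first expression has mean $N_\delta(f)$. The second has mean at most

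$$\sum_{S\ne\emptyset}2\delta|S|\,2^{-|S|}\|f_S\|^2\le\delta\,\mathrm{Var}f\le\delta/4.$$

Averaging (3) and applying Jensen's inequality proves the first bound. For the second, take $\delta=1/(k+1)$. Every $S$ with $|S|>k$ then has coefficient at least $\frac12$ in (1). $\square$

Suppose that $f$ is within $\varepsilon$ of $\mathrm{KFL}(M)$ but is monotonic only in a set $I$ of features. Conditioning on the other features gives the same upper bound for $\sum_{|S\cap I|>k}\|f_S\|^2$.

### 3.1 OUTPUT CALIBRATION

A classifier passes the ensemble through a link function, which can destroy low rank. A bound independent of $D$ still holds.

**Proposition 2.** *Let $g\in\mathrm{KFL}(M)$ and let $\sigma:\mathbb R\to[0,1]$ be nondecreasing. If $f=\sigma\circ g$ is monotonic, then $\|f^{>k}\|^2\le13\sqrt M\,k^{-1/(M+2)}$ for every $k\ge1$.*

The proof is in Appendix A. The result covers logistic links and hard thresholds, with no bound on the scale of $g$.

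### 3.2 LEARNING UNDER PRODUCT DISTRIBUTIONS

The learner receives independent examples $(x,y)$ with $x\sim\mu$, $y\in[0,1]$ and $\mathbb E[y\mid x]=f^*(x)$. For $0<\varepsilon<1$, call $f^*$ *$(M,\varepsilon)$-admissible* if it is within $\varepsilon$ of a monotonic $f:\mathcal M\to[0,1]$ and within $\varepsilon$ of some $g\in\mathrm{KFL}(M)$. The function $g$ need not be monotonic.

**Proposition 3.** *For every product distribution, even an unknown one, an $(M,\varepsilon)$-admissible function can be learned to expected squared error $O(\varepsilon^2)$ in time $(DV)^{O(M/\varepsilon^4)}$.*

The proof is in Appendix A. It uses low-order regression, as in Blais et al. (2010). The same argument learns the functions of Proposition 2 in polynomial time for fixed $M$ and accuracy.

### 3.3 LEARNING WITH A MONOTONICITY GUARANTEE

Low-order regression returns a large model that need not be monotonic. Both defects can be removed by placing a small monotonic lattice on top of a bounded number of monotonic KFL terms. This is a deep architecture of the kind Morioka et al. (2021) proposed to investigate.

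**Proposition 4.** *Let $\mu$ be uniform. For all $M,V,\varepsilon$ there are a constant $C$, independent of $D$, and an algorithm running in time $C\,D^{O(M/\varepsilon^4)}$ that outputs*

$$h(x)=\Lambda\big(c_1(p_1(x)),\dots,c_n(p_n(x))\big),\qquad n\le C.\tag{4}$$

*Each $p_i$ is a single KFL term with positive nondecreasing factors. Each $c_i$ is a nondecreasing step function with at most $C$ values, and $\Lambda$ is a monotonic table with at most $C$ entries. If $f^*$ is $(M,\varepsilon)$-admissible, then $\|h-f^*\|\le24\varepsilon$ with probability at least $0.9$.*

The proof is in Appendix A, and Appendix B summarizes the algorithm. The model (4) is monotonic whatever the data. Its storage and evaluation costs are linear in $D$.

### 3.4 DEPENDENCE OF THE INTERACTION ORDER ON ENSEMBLE SIZE

For monotonic decision trees, the interaction order is polylogarithmic in the size (O'Donnell & Servedio, 2007). One might expect the same for ensembles, which would make Proposition 3 quasi-polynomial in $D$ and $M$. This is false.

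A *statistical query* of tolerance $\tau$ specifies a function $\psi(x,y)\in[-1,1]$ and receives its expectation up to an adversarial error of at most $\tau$.

**Proposition 5.** *For every $0<\varepsilon\le\frac1{10}$ there is $c>0$ such that the following holds for all large $M$. There are $k\ge\exp(c\sqrt{\log M})$, $D\le M$, and a family of monotonic functions $f:\{0,1\}^D\to\{0,1\}$, each within $\varepsilon$ of $\mathrm{KFL}(M)$ under the uniform distribution, such that:*

1. *Some member satisfies $\|f^{>k}\|^2\ge\frac14-4\varepsilon^2$.*
2. *For a uniformly random member, any algorithm making at most $2^k$ statistical queries of tolerance $2^{-k}$ can be forced to have error at least $\frac12-2\varepsilon$, with probability $1-o(1)$.*

The proof is in Appendix A. For comparison, the total variance is at most $\frac14$, and the constant predictor $\frac12$ has error $\frac12$.

## 4 DISCUSSION

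Propositions 1 and 5 quantify the interactions that Kronecker factorization provides. Without monotonicity, one term can put all its variance at order $D$. For a bounded monotonic function, approximated to small constant error, putting constant variance above order $k$ takes $\Omega(k)$ terms, and $k^{O(\log k)}$ terms suffice. Thus a fixed-size ensemble with a monotonic target can be replaced by a sum of unconstrained lattices on boundedly many features each. As $M$ grows, polylogarithmically many features per lattice do not suffice.

The results have several limits. They assume independent features, and Proposition 4 assumes uniform ones. The constant in Proposition 4 is very large, so we do not propose that algorithm for practical use. The functions in Proposition 5 are close to low rank, and we do not know whether exactly low-rank examples exist.

## 5 CONCLUSION

For fixed rank and accuracy, monotonic low-rank lattices over independent features are learnable in polynomial time. For uniform features, one additional lattice layer gives a monotonicity guarantee for the whole class at cost linear in $D$. Two questions remain: (1) where the true interaction order lies between $\exp(c\sqrt{\log M})$ and $O(M)$, and (2) which kinds of dependence among features preserve Proposition 1.

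## REFERENCES

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

R. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley, 1976.

E. Blais, C. Canonne, I. Oliveira, R. Servedio, and L.-Y. Tan. Learning circuits with few negations. RANDOM, 2015.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *JACM*, 1996.

K. Canini, A. Cotter, M. Gupta, M. Milani Fard, and J. Pfeifer. Fast and flexible monotonic functions with ensembles of lattices. NeurIPS, 2016.

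L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.

V. Feldman, H. Lee, and R. Servedio. Lower bounds and hardness amplification for learning shallow monotone formulas. COLT, 2011.

D. Gamarnik and J. Gaudio. Estimation of monotone multi-index models. arXiv:2006.02806, 2020.

M. Gupta et al. Monotonic calibrated interpolated look-up tables. *JMLR*, 2016.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

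W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

A. McCormack. The nondecreasing rank. arXiv:2509.00265, 2025.

N. Morioka, E. Louidor, and W. Bakst. Monotonic Kronecker-factored lattice. ICLR, 2021.

R. O'Donnell. Hardness amplification within NP. *JCSS*, 2004.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

## SUPPLEMENTAL MATERIAL

## A PROOFS

### A.1 PROPOSITIONS 2 AND 3

*Proof of Proposition 2.* Fix $A$. Every section $f_y$ has the form $\sigma\circ u$, with $u$ in a fixed vector space of dimension at most $M$. The sections therefore have pseudo-dimension at most $M$ (Anthony & Bartlett, 1999, Chapter 11). By Haussler (1995), a $[0,1]$-valued class of this pseudo-dimension contains, for $0<\eta\le1$, an $L^1$ $\eta$-cover of size at most $e(M+1)(2e/\eta)^M$.

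Replace each section by a nearest member of the cover. This changes $f$ by at most $\sqrt\eta$ in $L^2$, and the rank across the division becomes at most the size of the cover. Proposition 1 gives

$$\|f^{>k}\|^2\le2\eta+\tfrac12\sqrt{e(M+1)(2e/\eta)^M/k}.$$

Take $\eta=2e\,k^{-1/(M+2)}$. If this exceeds 1, the claim is trivial. $\square$

*Proof of Proposition 3.* Let $k=\lceil M/\varepsilon^4\rceil$. Since $\|f-g\|\le2\varepsilon$, Proposition 1 gives $\|f^{>k}\|\le3\varepsilon$. Hence

$$\|(f^*)^{>k}\|\le4\varepsilon.\tag{5}$$

Least squares on $N$ examples over a linear space of dimension $q$, truncated to $[-1,1]$, has expected squared error at most $O(q\log N/N)$ plus eight times the squared distance from $f^*$ to the space (Györfi et al., 2002, Theorem 11.3). Apply this to the sums of lattices on at most $k$ features, for which $q\le(DV)^k$. $\square$

### A.2 PROPOSITION 4

We first show that a few arbitrary additive functions can be recovered from a few monotonic ones by a decoder that preserves order.

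**Lemma 1.** *For all $r,V$ and $\eta>0$ there is $C$ with the following property. Let $\ell=(\ell_1,\dots,\ell_r)$ be additive functions of norm at most 1 on a uniform grid of any dimension. One can compute in polynomial time a list $s$ of at most $C$ statistics, each a nondecreasing step function, with at most $C$ values, of a monotonic additive function. For this list there is a random monotonic map $\Gamma$ into the grid, independent of $x\sim\mu$, such that $x'=\Gamma(s(x))$ satisfies:*

1. *The law of $x'$ is within $\eta$ of $\mu$ in total variation.*
2. *$\Pr\big[\,|\ell(x')-\ell(x)|>\eta\,\big]\le\eta$.*

*Proof of Lemma 1.* We choose a small $\zeta$, then a small $\rho$, then a large $J$. All three depend only on $r,V,\eta$. We write $|\cdot|$ for Euclidean norms.

*Grouping the features.* Let $\xi(z)=\big(\mathbf 1[z\ge v]-\frac{V-v}V\big)_{v=1}^{V-1}$. For uniform $z$, it has mean zero and positive definite covariance $\Sigma$. Write

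$$\ell(x)=\mathbb E\ell+\sum_d a_d\,\xi(x_d),\qquad a_d\in\mathbb R^{r\times(V-1)}.$$

Then $\sum_d|a_d|^2\le B:=r/\lambda_{\min}(\Sigma)$.

Fix a finite $\zeta$-net $\mathcal N$ of the unit sphere of these matrices. Replace each nonzero $a_d$ by $w_du_d$, where $u_d\in\mathcal N$ and $w_d=\sqrt B(1+\zeta)^{-j_d}$ for an integer $j_d\ge0$. We can arrange that $w_d\le|a_d|$ and $|a_d-w_du_d|\le2\zeta|a_d|$. A *class* consists of the features with a given pair $(u,j)$.

Call a feature *heavy* if $j_d\le J$. There are at most $(1+\zeta)^{2J}$ heavy features. Discard the features with $a_d=0$, and every class with $j>J$ that has fewer than $j^4$ members. The discarded squared weights total at most $|\mathcal N|B\sum_{j>J}j^4(1+\zeta)^{-2j}$, which tends to zero as $J\to\infty$.

Let $G_u$ be the remaining non-heavy features with direction $u$, and put $\sigma_u^2=\sum_{d\in G_u}w_d^2$. Discard $G_u$ if $\sigma_u^2<\zeta^2/|\mathcal N|$. For each retained group define

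$$y_u(x)=\sigma_u^{-1}\sum_{d\in G_u}w_d\,\xi(x_d).$$

We now have

$$\ell(x)=(\text{a function of the heavy features})+\sum_u\sigma_u\,u\,y_u(x)+e(x),\tag{6}$$

where $\|e\|=O_{r,V}(\zeta)$ once $J$ is large.

Write $w_c$ and $n_c$ for the weight and size of a class $c$. Within a retained group the class weights decay geometrically, so

$$\sum_{c\subseteq G_u}w_c/\sigma_u\longrightarrow0\quad\text{as }J\to\infty,\tag{7}$$

uniformly in $\ell$ and the dimension. By the central limit theorem, $y_u(x)$ tends in law to $N(0,\Sigma)$, with the same uniformity.

*The statistics.* Record each heavy feature. Also record $\hat y_u$, obtained by clipping each coordinate of $y_u$ to $[-1/\rho,1/\rho]$ and rounding down to a multiple of $\rho$. These statistics have the required form.

*The decoder.* Copy the heavy features, and draw the discarded features afresh. Decode the retained groups independently, as follows.

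Add a uniform point of $[0,\rho)^{V-1}$ to $\hat y_u$, and call the result $y'_u$. For the classes $c\subseteq G_u$, put $b_c=w_c\sqrt{n_c}/\sigma_u$, so that $\sum_cb_c^2=1$. Draw independent $Z_c\sim N(0,\Sigma)$ and set

$$Z'_c=Z_c+b_c\Big(y'_u-\sum_{c'}b_{c'}Z_{c'}\Big),\qquad K_c[v]=\mathrm{round}\Big(n_c\tfrac{V-v}{V}+\sqrt{n_c}\,Z'_c[v]\Big).$$

Order the class uniformly at random, and give its $i$th member the value $|\{v:K_c[v]\ge i\}|$. Since $b_c\ge0$, the decoder is monotonic for every outcome of its randomness.

Call $K_c$ *valid* if $n_c\ge K_c[1]\ge\dots\ge K_c[V-1]\ge0$. In that case the class receives a uniformly random assignment in which exactly $K_c[v]$ features are at least $v$, for each $v$.

*Accuracy.* For small $\rho$ and then large $J$, the law of $y'_u$ is arbitrarily close to $N(0,\Sigma)$ in total variation. If it were exactly $N(0,\Sigma)$, the $Z'_c$ would be independent with law $N(0,\Sigma)$.

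We use the local limit theorem (Bhattacharya & Ranga Rao, 1976, §22). It implies that the cumulative counts of $n$ uniform features are within $O_V(n^{-1/2})$, in total variation, of the rounded Gaussian with the same mean and covariance. Since $n_c\ge j^4$, these errors sum to $O_V(|\mathcal N|/J)$. This proves item 1, with arbitrarily small error. It also shows that all $K_c$ are valid with probability arbitrarily close to 1.

On that event, the identity $\sum_cb_cZ'_c=y'_u$ and (7) show that $y_u(x')$ is arbitrarily close to $y'_u$. Unless clipping occurred, $y'_u$ is within $\rho$ of $y_u(x)$ in each coordinate. Clipping has probability $O_V(|\mathcal N|\rho^2)$. Finally, $e(x)$ is small in probability by Chebyshev's inequality, and so is $e(x')$ by item 1. Item 2 follows from (6). $\square$

The next proof extracts a few directions from a low-order regression, an idea used for halfspaces by Diakonikolas et al. (2021). We find them by the higher-order singular value decomposition (De Lathauwer et al., 2000).

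*Proof of Proposition 4.* Let $f,g$ witness admissibility. Put $k=\lceil M/\varepsilon^4\rceil$ and $K=\lceil50k^2/\varepsilon^2\rceil$.

*Step 1: finding a few additive functions.* Assign the features independently and uniformly to $K$ blocks. Let $\Pi$ be the projection onto the interactions $S$ that have $|S|\le k$ and meet each block at most once. A set of size at most $k$ meets some block twice with probability at most $k^2/(2K)$. By (5) and Markov's inequality, $\|f^*-\Pi f^*\|\le5\varepsilon$ with probability at least $0.99$.

Estimate the coefficients of $\Pi f^*$ in an orthonormal basis by sample means. With $O((DV)^k/\varepsilon^2)$ examples, this gives $p$ in the range of $\Pi$ with $\|p-\Pi f^*\|\le\varepsilon$, with probability at least $0.99$. Then

$$\|p\|\le2,\qquad\|\Pi g\|\le2,\qquad\|p-\Pi g\|\le2\varepsilon.$$

If $\|p\|>2$, the algorithm outputs a constant.

The range of $\Pi$ lies in $H_1\otimes\dots\otimes H_K$, where $H_b$ is the space of additive functions of block $b$, including constants. For a single product term, its image under $\Pi$ involves only two elements of $H_b$: the constant 1 and the first-order part of its factor on block $b$. Thus $\Pi g$, flattened into a matrix along mode $b$, has rank at most $M+1$.

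Let $\tau=\varepsilon^2/(K\sqrt{M+1})$. Let $U_b\subseteq H_b$ be spanned by the singular vectors of the mode-$b$ flattening of $p$ with singular value at least $\tau$. Its dimension is at most $r:=\lceil4/\tau^2\rceil$. Let $P_b$ project mode $b$ onto $U_b$, and set $q=P_1\cdots P_Kp$. Then

$$p-q=\sum_bP_1\cdots P_{b-1}(I-P_b)p.$$

The mode-$b$ flattening of the $b$th summand has operator norm at most $\tau$. Its inner product with $\Pi g$ is therefore at most $2\tau\sqrt{M+1}$. It follows that

$$\|p-q\|^2=\langle p-q,p\rangle\le2\varepsilon\|p-q\|+2\varepsilon^2.$$

Hence $\|p-q\|\le3\varepsilon$, and so $\|f-q\|\le10\varepsilon$.

*Step 2: an accurate monotonic table exists.* Let $L_b(x)$ be the vector of values of an orthonormal basis of $U_b$. Apply Lemma 1 to $L_b$ in each block, with independent decoders. Let $s$ and $\Gamma$ be the combined statistics and decoder, and let $x'=\Gamma(s(x))$. The table $\Lambda_0(s)=\mathbb E_\Gamma f(\Gamma(s))$ is monotonic and takes values in $[0,1]$.

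Let $\bar q$ be $q$ clipped to $[0,1]$. By Jensen's inequality and the triangle inequality,

$$\|\Lambda_0\circ s-f\|\le\|f(x')-\bar q(x')\|+\|\bar q(x')-\bar q(x)\|+\|\bar q-f\|,$$

where the norms on the right also average over $\Gamma$. The last term is at most $10\varepsilon$. By item 1 of the lemma, the first is at most $(100\varepsilon^2+K\eta)^{1/2}$.

For the middle term, note that $q$ is a multilinear form in $L_1,\dots,L_K$ whose coefficients have Euclidean norm at most 2. With probability at least $1-\varepsilon^2/2$, every $|L_b(x)|$ is at most $\sqrt{2Kr}/\varepsilon$. With probability at least $1-K\eta$, every $|L_b(x')-L_b(x)|$ is at most $\eta$. So we can choose $\eta$, depending only on $K,r,\varepsilon$, to make the middle term at most $\varepsilon$ and the first at most $11\varepsilon$. Then $\|\Lambda_0\circ s-f^*\|\le23\varepsilon$.

*Step 3: fitting the table.* The number of possible values of $s$ depends only on $M,V,\varepsilon$. On fresh examples, minimize the squared loss over monotonic tables with entries in $[0,1]$. This is a convex quadratic program of bounded size. By uniform convergence, a number of examples independent of $D$ gives excess loss at most $\varepsilon^2$ with probability at least $0.99$. The fitted model has error at most $24\varepsilon$.

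Finally, the exponential of a monotonic additive function is a single KFL term with positive nondecreasing factors. The model therefore has the form (4). $\square$

### A.3 PROPOSITION 5

We hide parities in small monotonic perturbations and then amplify them. This outline follows O'Donnell (2004) and Feldman et al. (2011). The growth of perturbations in deep random networks is also familiar (Poole et al., 2016). The new ingredient is an amplifier that is monotonic and has small approximate rank.

*Construction.* Identify bits with $\pm1$. For a large integer $t$, set

$$\lambda=\tfrac32,\qquad m=\lceil2\lambda^t\rceil,\qquad L_l=\min(l^2,t),\qquad\omega_l=\sqrt{\lambda^l/L_l}.$$

The schedule is chosen so that $\sum_{l\le t}1/L_l\le2.65$ and $\sum_{l\le t}L_l\le t^2$. The first sum will control the amplification, and the second the logarithm of the rank.

Take a complete 9-ary tree with its root at level 1 and its leaves at level $t+1$. Each leaf $v$ has $m$ input bits $x_{v,i}$ and one additional sign $b_v$. It outputs

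$$z_v=m^{-1/2}\Big(\sum_ix_{v,i}+b_v\Big).$$

An internal node $v$ at level $l$ has a phase $\varphi_v$ and computes

$$y_v=\tfrac13\sum_{c\text{ child of }v}z_c,\qquad z_v=y_v+\frac{\sin(\omega_ly_v+\varphi_v)}{\omega_l}.\tag{8}$$

Both operations are monotonic. Let $Y$ be the output of the root.

Use $B$ such trees on disjoint inputs, where $B$ is a power of 3 depending only on $\varepsilon$. Let $F(x,b)\in\{0,1\}$ be the iterated majority of three applied to the bits $\mathbf 1[Y_j+\tau_j>0]$, $j\in[B]$. Define $\bar f(x)=\mathbb E_bF(x,b)$.

For now, the bits $x$ and signs $b$ are uniform, the phases are uniform on $[0,2\pi)$, and the offsets $\tau_j$ are uniform on $[-100,100]$. All are independent. We call the phases and offsets the *parameters*.

**Lemma 2.** *For every $\eta>0$ there is $B$ such that $\mathbb E(\bar f-\frac12)^2\le\eta$ for all large $t$.*

*Proof of Lemma 2.* Consider one tree. Each phase is independent of the computation below its node. So, conditional on the inputs, the sines in (8) are independent sines of uniform angles. It follows that $Y$ is symmetric and

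$$\mathbb EY^2=\frac{m+1}m+\sum_{l\le t}\frac1{2\omega_l^2}\le2+\tfrac12\sum_{l\ge1}l^2\big(\tfrac23\big)^l=17.$$

Run the tree again with the same bits and parameters but independent signs $b'$. Let $\Delta_v=z_v-z'_v$. It is symmetric, and we write $\sigma_l^2$ for its variance at level $l$. We show by induction that $\mathbb E\Delta_v^4\le27\sigma_l^4$. At a leaf, the second and fourth moments are $2/m$ and $8/m^2$.

At an internal node, put $E=y_v-y'_v$. The children's differences are independent, so

$$\mathbb EE^2=\sigma_{l+1}^2,\qquad\mathbb EE^4\le\big(\tfrac{27}9+\tfrac83\big)\sigma_{l+1}^4\le6\sigma_{l+1}^4.$$

Also $\Delta_v=E+a\cos U$, where $a=(2/\omega_l)\sin(\omega_lE/2)$ and $U$ is a uniform angle independent of $E$. Since $E^2-\omega_l^2E^4/12\le a^2\le E^2$,

$$\lambda\sigma_{l+1}^2-\tfrac14\omega_l^2\sigma_{l+1}^4\le\sigma_l^2\le\lambda\sigma_{l+1}^2.\tag{9}$$

Moreover $\sigma_l\ge\sigma_{l+1}$, and

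$$\mathbb E\Delta_v^4=\mathbb E\big[E^4+3E^2a^2+\tfrac38a^4\big]\le\tfrac{35}8\cdot6\,\sigma_{l+1}^4\le27\sigma_l^4.$$

This completes the induction.

Put $w_l=\lambda^{l-1}\sigma_l^2$. Then (9) becomes

$$w_{l+1}-\frac{w_{l+1}^2}{6L_l}\le w_l\le w_{l+1}.$$

For large $t$ we have $w_{t+1}=2\lambda^t/m\in[0.95,1]$. Hence $\sigma_1^2=w_1\ge0.95-2.65/6>\frac12$.

By the Paley–Zygmund inequality, $|Y-Y'|\ge\frac12$ with probability at least $1/108$. By Chebyshev's inequality, both outputs lie in $[-100,100]$ except with probability $0.0034$. The random offset therefore gives $Y+\tau$ and $Y'+\tau$ different signs with probability at least $10^{-5}$.

These two signs are unbiased. Their correlation is nonnegative, because they are conditionally independent and identically distributed, and it is at most $1-10^{-5}$. Different trees are independent. One layer of majority maps a correlation $\rho$ to $(3\rho+\rho^3)/4$, so iteration drives it to zero, uniformly in $t$. The final correlation equals $\mathbb E(2\bar f-1)^2$. $\square$

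**Lemma 3.** *Fix $B$ and $\eta>0$. There is a function $\tilde g(x,b)$, depending on the parameters, with $\mathbb E(F-\tilde g)^2\le\eta$. It is a sum of $\exp(O(t^2))$ terms*

$$\alpha\cos\big(\ell(x)+\beta\big)\prod_{v\in T}b_v,\tag{10}$$

*where $|\alpha|=O(1)$, $T$ is a set of leaves, and $\ell$ is a linear function of the leaf sums $\sum_ix_{v,i}$ with $|\ell|\le\exp(O(t))$. The implied constants depend only on $B$ and $\eta$.*

*Proof of Lemma 3.* The function $F$ is a fixed bounded function of the vector $(Y_j+\tau_j)_j$. This vector has density at most 1, and its second moments are bounded independently of $t$. Restrict the fixed function to a large cube, extend it periodically, and take a Fejér mean. This approximates $F$ arbitrarily well in mean square by a trigonometric polynomial in that vector, chosen independently of $t$. It therefore suffices to approximate $\exp(i\sum_j\theta_jY_j)$ for a fixed $\theta\in\mathbb R^B$, and then take real parts.

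Give the $j$th root the frequency $\theta_j$. For a node at level $l$ with frequency $\theta_v$, put $a_v=\theta_v/\omega_l$. The Bessel expansion $e^{ia\sin u}=\sum_{n\in\mathbb Z}J_n(a)e^{inu}$ gives

$$e^{i\theta_vz_v}=\sum_{n_v}J_{n_v}(a_v)\,e^{in_v\varphi_v}\prod_{c\text{ child of }v}e^{i\theta_cz_c},\qquad\theta_c=\frac{\theta_v+n_v\omega_l}3.$$

Apply this from the roots downward. At each leaf, use

$$e^{i\theta_vb_v/\sqrt m}=\cos(\theta_v/\sqrt m)+ib_v\sin(\theta_v/\sqrt m).$$

For each fixed $x$, we obtain the Fourier expansion in $(\varphi,b)$. Its terms are indexed by the integers $\mathbf n=(n_v)$ and a set $T$ of leaves. Each coefficient is a constant times $e^{i\ell(x)}$, where

$$\ell(x)=m^{-1/2}\sum_{\text{leaves }v}\theta_v\sum_ix_{v,i}.$$

The squared moduli of the coefficients form a probability distribution that does not depend on $x$. To sample it, draw each $n_v$ with probability $J_{n_v}(a_v)^2$, from the roots downward. Then put each leaf in $T$ with probability $\sin^2(\theta_v/\sqrt m)$. By Parseval's identity, the mean squared error from dropping terms equals their total probability. For the rest of this proof, expectations refer to this distribution.

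The law $J_n(a)^2$ is symmetric and has variance $a^2/2$, by Parseval's identity for the derivative of $e^{ia\sin u}$. Each level therefore multiplies the expected sum of squared frequencies by $\lambda$. This gives

$$\mathbb E\sum_{v\text{ at level }l}a_v^2\le|\theta|^2L_l,\qquad\mathbb E\sum_{\text{leaves }v}\theta_v^2=|\theta|^2\lambda^t,\qquad\mathbb E|T|\le|\theta|^2.\tag{11}$$

Next we bound the entropy $H$ of $\mathbf n$. An integer variable with second moment $s$ has mean absolute value at most $s$. Comparison with the geometric law bounds its entropy by

$$\log(1+s)+s\log(1+1/s)+\min(s,1)\log2=O(s^{7/8}).$$

By the chain rule, $H=O(\sum_{l\le t}R_l)$, where $R_l=\mathbb E\sum_{v\text{ at level }l}|a_v|^{7/4}$.

If $n$ has law $J_n(a)^2$, then

$$\mathbb E|a+n|^{7/4}\le|a|^{7/4}+2a^2.$$

For $|a|\le1$, this follows from $|a+n|^{7/4}\le4n^2$ when $n\ne0$. For $|a|>1$, it follows from Jensen's inequality and $\mathbb E(a+n)^2=\frac32a^2$.

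Each of the nine children of $v$ has $a_c=(a_v+n_v)\sqrt{L_{l+1}/(13.5\,L_l)}$. Since $9\cdot13.5^{-7/8}<0.93$ and $L_{l+1}\ge L_l$, we obtain from (11) that

$$\frac{R_{l+1}}{L_{l+1}}\le0.93\Big(\frac{R_l}{L_l}+2|\theta|^2\Big).$$

As $R_1=O(1)$, it follows that $R_l=O(L_l)$. Hence $H=O(t^2)$.

Fix any $\gamma>0$. By Markov's inequality, all but $3\gamma$ of the probability lies on pairs with

$$\Pr[\mathbf n]\ge e^{-H/\gamma},\qquad|T|\le|\theta|^2/\gamma,\qquad\sum_{\text{leaves }v}\theta_v^2\le|\theta|^2\lambda^t/\gamma.$$

There are $\exp(O(t^2))$ such vectors $\mathbf n$ and $\exp(O(t))$ such sets $T$. The last condition and Cauchy–Schwarz give $|\ell|\le\exp(O(t))$. Taking $\gamma$ small proves the lemma. $\square$

*Proof of Proposition 5.* Apply Lemmas 2 and 3 with $\eta=\varepsilon^2/100$. By Markov's inequality, we can fix the parameters so that

$$\|\bar f-\tfrac12\|\le\varepsilon/4,\qquad\|F-\tilde g\|\le\varepsilon/4.$$

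*The family.* Choose a family $\mathcal S$ of $\lfloor2^{m/30}\rfloor$ subsets of $[m]$ whose sizes, and the sizes of whose pairwise symmetric differences, lie in $[m/3,2m/3]$. A random family works, by Hoeffding's inequality.

For $s\in\mathcal S$, define $f_s(x)$ by substituting $b_v=\chi_s(x_v):=\prod_{i\in s}x_{v,i}$ in $F$. Raising a bit increases its leaf sum by 2 and decreases $b_v$ by at most 2. So $f_s$ is monotonic. It has $D=B9^tm$ inputs.

The conditional expectation of $\chi_s$ given the leaf sum is the average of all parities of size $|s|$. Its norm is $\binom m{|s|}^{-1/2}\le2^{-m/6}$. The same bound holds for $\chi_s\chi_{s'}$ when $s\ne s'$. Thus at one leaf, replacing the two parities by independent signs changes their joint law with the leaf sum by at most $2\cdot2^{-m/6}$ in total variation. Over all leaves, for large $t$, the change is at most

$$2B9^t\,2^{-m/6}\le2^{-m/7}.\tag{12}$$

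The functions $F$, $\bar f$ and $\tilde g$ depend on $x$ only through the leaf sums, so (12) applies to them.

*Approximate rank.* Since $|\tilde g|\le\exp(O(t^2))$ and $m$ is exponential in $t$, (12) shows that substituting the parities in $\tilde g$ approximates $f_s$ within $\varepsilon/2$.

After this substitution, the product of signs in (10) is a product of univariate functions. Replace each cosine by its Taylor polynomial in $\ell$ of degree $d=\exp(O(t))$. Choose $d\ge2^t$ large enough that the uniform error is at most $2^{-d}$. The total error from these replacements is $o(1)$.

As $\rho\to0$, the function $(e^{\rho\ell}-1)/\rho$ tends uniformly to $\ell$. A polynomial of degree $d$ in $\ell$ is therefore a uniform limit of combinations of the $d+1$ product functions $e^{j\rho\ell}$, $0\le j\le d$. Hence $f_s$ is within $\varepsilon$ of an ensemble with at most $e^{Ct^2}$ terms, where $C$ depends only on $\varepsilon$.

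Given $M$, take the largest $t$ with $e^{Ct^2}\le M$, and put $k=\lfloor\sqrt m\rfloor$. For large $M$, we have $D\le M$ and $k\ge\exp(c\sqrt{\log M})$.

*Near orthogonality.* Let $u_s=f_s-\bar f$. For independent signs, $F(x,b)-\bar f(x)$ and $F(x,b')-\bar f(x)$ are orthogonal. By (12), $|\langle u_s,u_{s'}\rangle|\le2\cdot2^{-m/7}$ for $s\ne s'$. The Gram matrix of the $u_s$ thus has operator norm at most 2, so

$$\sum_{s\in\mathcal S}\langle u_s,v\rangle^2\le2\|v\|^2\qquad\text{for every }v.\tag{13}$$

*Item 1.* Sum (13) over an orthonormal basis of the functions of order at most $k$. This basis has at most $(2D)^k=2^{o(m)}$ elements. So some $u_s$ has a projection of norm at most $\varepsilon$ onto that space. The projection of $f_s-\frac12$ then has norm at most $2\varepsilon$. Since $\|f_s-\frac12\|^2=\frac14$, item 1 follows.

*Item 2.* The true answer to a query $\psi$ is $\mathbb E\psi(x,0)+\langle f_s,v\rangle$, where $v=\psi(\cdot,1)-\psi(\cdot,0)$ has norm at most 2. Let the oracle answer with $\bar f$ in place of $f_s$ whenever that is within tolerance.

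Fix the algorithm's randomness, and consider the run in which every answer uses $\bar f$. By (13), each answer is invalid for at most $8\cdot2^{2k}$ members. So this is the actual run for all but $8\cdot2^{3k}=o(|\mathcal S|)$ members.

Let $h$ be its output, clipped to $[0,1]$, which can only reduce the error. By (13), all but $o(|\mathcal S|)$ members satisfy $|\langle h-\bar f,u_s\rangle|\le2^{-k}$. For these members and large $t$,

$$\|h-f_s\|^2\ge\|u_s\|^2-2^{1-k}\ge\big(\tfrac12-\tfrac\varepsilon4\big)^2-2^{1-k}\ge\big(\tfrac12-2\varepsilon\big)^2.$$

Averaging over the algorithm's randomness proves item 2. $\square$

## B ALGORITHM FOR LEARNING A MONOTONIC MODEL

The constants below are those in the proof of Proposition 4. The decoder $\Gamma$ is used only in the analysis.

**input:** Uniform random examples, and $M,V,\varepsilon$.
**output:** A monotonic model of the form (4).

1. Assign the features at random to $K$ blocks.
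2. Estimate $\Pi f^*$ by $p$. If $\|p\|>2$, return a constant.
3. For each block, find the singular vectors of the corresponding flattening of $p$ with singular value at least $\tau$.
4. Convert these additive functions into monotonic statistics $s$ by Lemma 1.
5. Fit a monotonic table $\Lambda$ to fresh examples $(s(x),y)$ by least squares, and return $\Lambda\circ s$.

**Algorithm 1:** Learning a monotonic low-rank lattice
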